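# Sparse matrices and lower bounds for weighted sparse recovery with a support estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted $\ell_1$ minimization in $\mathbb R^N$ with weight $w\in[0,1]$ on a support estimate of size $k\le N/2$. The matrix does not know the estimate. With probability at least $1/2$, it must allow recovery of every signal with at most $r$ nonzeros outside the estimate, where $1\le r\le k$. The known sampling rate is $O(k+(w^2k+r)\log(N/k))$. We prove that every matrix needs $\Omega(k+\kappa\log(N/k))$ rows, where
$$\kappa=\min\left\{\frac{r}{1-w},\ \frac{k}{\log(ek/r)}\right\}.$$
For $N\ge e^k$ and every $w$ we attain this bound within a factor $O(\log 2r)$, hence within a constant for bounded $r$. For each fixed $w<1$ and all $N\ge 2k$, sparse binary matrices attain the optimal rate $\Theta(k+r\log(N/k))$ with stable and robust recovery. The term $w^2k\log N$, which Gaussian matrices need as $N\to\infty$, is therefore avoidable.

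## 1 Introduction

A signal $\mathbf x\in\mathbb R^N$ is observed as $\mathbf y=\mathbf A\mathbf x+\mathbf e$, with $\mathbf A\in\mathbb R^{n\times N}$ and $\|\mathbf e\|_1\le\eta$. The decoder holds an estimate $\mathcal T$ of the support, of size $k$, which misses at most $r$ indices. It sets $\omega_i=w\in[0,1]$ on $\mathcal T$ and $\omega_i=1$ elsewhere, and solves
$$\min_{\mathbf z\in\mathbb R^N}\ \|\mathbf z\|_{\omega,1}:=\sum_i\omega_i|z_i|\quad\text{subject to}\quad\|\mathbf A\mathbf z-\mathbf y\|_1\le\eta.\tag{WL1}$$
This decoder has been studied extensively [10, 13, 15, 21], and it is the two-weight case of weighted sparse recovery [3, 20]. A small $w$ exploits a good estimate, while a larger $w$ protects against a poor one [10]. We ask how many measurements each choice of $w$ costs when the matrix is chosen without knowledge of $\mathcal T$.

Bah [2] proposed using (WL1) with adjacency matrices of lossless expanders, and stated the rate $O((w^2k+r)\log(N/k))$ for support estimates. Remark 3.1 of that paper observes that its proof still needs order $k\log(N/k)$ rows, and attributes this to the proof technique. Indeed, an expander that allows recovery of all $k$-sparse vectors must have that many rows [9], so any gain requires other sparse matrices.

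For Gaussian matrices, Mansour and Saab [15, Corollary 14] proved the rate $O(k+(w^2k+r)\log(N/k))$ in the model considered here. They also noted a lower bound of order $k+r\log(N/r)$, which settles $w=0$. These are the best earlier bounds we know of. For constant $w>0$ their coefficients of $\log N$ differ by a factor $k/r$. We show that neither coefficient is correct in general; see Table 1.

| Matrices | Weights | Coefficient of $\log N$ | Source |
|---|---|---|---|
| Gaussian | $0\le w\le1$ | $\Theta(w^2k+r)$ | [15] and Section 3.3 |
| Sparse binary | $0\le w<1$ | $O\big(\frac r{1-w}\min\{\log 2r,\frac1{1-w}\}\big)$ | Theorem 3.1 |
| Real, designed | $0\le w\le1$ | $O(k/\log(ek/r))$ | Theorem 3.3 |
| Arbitrary | $0\le w\le1$ | $\Omega(\kappa)$ | Theorem 3.2 |

*Table 1. Sampling rates as $N\to\infty$ with $k,r,w$ fixed. The implied constants are absolute.*

Our tools have several precedents. The collision estimate for expanders is due to Berinde et al. [5]; we need a vector-valued form. Price [18] showed that the entries on a known set of size $k$ can be estimated from $O(k)$ sparse measurements, for a fixed signal and with a different decoder. Products and compositions of hash functions appear in [11, 17]. Packing several bits into one measurement appears in [19], and clusters of nearly equal columns appear in [4].

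Our lower bound starts from the volume argument of [7, 14]. Used once, that argument loses a factor $\log(1/(1-w))$. We avoid the loss by repeatedly halving the estimate and changing the norm at each step.

**Contributions.** Assume $1\le r\le k\le N/2$.

1. For $w<1$ we construct sparse binary matrices that give stable and robust recovery. Their coefficient of $\log N$ does not depend on $k$ and is linear in $1/(1-w)$; see Theorem 3.1.
2. We prove that every matrix needs $\Omega(k+\kappa\log(N/k))$ rows; see Theorem 3.2.
3. We match this bound within a constant for each fixed $w<1$ and every $N$. For $N\ge e^k$ we match it within $O(\log2r)$, uniformly in $w$; see Corollary 3.4.

## 2 Preliminaries

### 2.1 Notation & definitions

Logarithms are natural. The constants $c,C$ and all implied constants are absolute unless stated otherwise. We write $[N]=\{1,\dots,N\}$, and $\mathbf v_{\mathcal S}$ agrees with $\mathbf v$ on $\mathcal S$ and vanishes elsewhere. We put $\Sigma_{\mathcal Q}(\mathbf v)=\sum_{j\in\mathcal Q}v_j$. The fibers of a map $b:[N]\to[M]$ are called *buckets*, and we identify a bucket with its label. A binary matrix has *degree* $d$ if each column contains exactly $d$ ones.

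The next lemma contains everything we need about expanders. It is proved in the Appendix.

**Lemma 2.1.** *For all positive integers $M,Q,\ell$ there are maps $h_1,\dots,h_\ell:[M]\to[Q]$ with the following property. Let $Y_{\beta,u}$, for $\beta\in[M]$ and $u\in[\ell]$, be vectors in a normed space with $\|Y_{\beta,u}\|\le\mu_\beta$. If $p\in[M]$ and $\mathcal B\subseteq[M]$ has at most $p$ elements, then*
$$\sum_{\beta\in\mathcal B}\frac1\ell\sum_u\|Y_{\beta,u}\|\le\frac1\ell\sum_u\sum_{a\in[Q]}\Big\|\sum_{\beta:\,h_u(\beta)=a}Y_{\beta,u}\Big\|+200\Big(\frac pQ+\frac{\log(3M/p)}\ell\Big)\sum_{\beta\in[M]}\mu_\beta.$$

For $0<\gamma\le1$, take $Q=\lceil400p/\gamma\rceil$, $\ell=\lceil400\gamma^{-1}\log(3M/p)\rceil$ and $Y_{\beta,u}=z_\beta$. Let column $\beta$ of $\mathbf E=\mathbf E(M,p,\gamma)$ have its ones in the rows $(u,h_u(\beta))$. This matrix has $O(\gamma^{-2}p\log(3M/p))$ rows and degree $\ell$, and it satisfies
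$$\|\mathbf z_{\mathcal B}\|_1\le\gamma\|\mathbf z\|_1+\|\mathbf E\mathbf z\|_1\qquad\text{for all }\mathbf z\in\mathbb R^M,\ |\mathcal B|\le p.\tag{1}$$

### 2.2 Support estimates

Throughout, $1\le r\le k\le N/2$, and
$$\theta=1-w,\qquad\lambda=\log(ek/r),\qquad\kappa=\min\{r/\theta,\ k/\lambda\},$$
with $r/0=\infty$. Since $1\le\lambda\le k/r$, we have $r\le\kappa\le k$.

**Definition 2.1.** A matrix is *exact* for $\mathcal T$ if every $\mathbf x$ with at most $r$ nonzeros outside $\mathcal T$ is the unique solution of (WL1) with $\mathbf y=\mathbf A\mathbf x$ and $\eta=0$. We let $n^*=n^*(N,k,r,w)$ be the least number of rows of a real matrix that is exact for at least half of the $k$-subsets of $[N]$.

Equivalently, $n^*$ is the least number of rows of a random matrix that is exact for each fixed $\mathcal T$ with probability at least $1/2$. One direction follows by averaging, and the other by permuting the columns at random. The missed indices may depend on both $\mathcal T$ and the matrix.

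## 3 Theoretical results

We first construct the sparse matrices. We then prove the lower bound, treat weights very close to one, and compare the rates.

### 3.1 Robust recovery guarantees with sparse binary matrices

**Theorem 3.1.** *Let $0\le w<1$. There is a random binary matrix $\mathbf A$ of degree $O(\theta^{-1}\log^4(N/\theta))$ with*
$$n\le Ck\log\frac2\theta+C\min\left\{\frac r{\theta^2}\log\frac{3N}r,\ \ \frac{r\log2r}\theta\Big(\log N+\frac{\log(2r)\log(2k/\theta)}\theta\Big)\right\}\tag{2}$$
*rows such that, for each $\mathcal T$ of size $k$, the following holds with probability at least $9/10$. For every $\mathcal R\subseteq\mathcal T^c$ with $|\mathcal R|\le r$, the set $\mathcal S=\mathcal T\cup\mathcal R$ satisfies the weighted robust null space property*
$$\|\mathbf v_{\mathcal S}\|_{\omega,1}\le(1-\theta/5)\|\mathb{v}_{\mathcal S^c}\|_{1}+7\|\mathbf A\mathbf v\|_1\qquad\text{for all }\mathbf v.\tag{3}$$
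*Moreover, for every such $\mathcal S$, every $\mathbf x$ and every $\mathbf e$ with $\|\mathbf e\|_1\le\eta$, each solution $\widehat{\mathbf x}$ of (WL1) obeys*
$$\|\widehat{\mathbf x}-\mathbf x\|_1\le\frac C\theta\big(\|\mathbf x_{\mathcal S^c}\|_1+\eta\big).\tag{4}$$
*In particular, $\mathbf A$ is exact for $\mathcal T$.*

The matrix has two blocks, described by the next two lemmas. The first handles the estimate. It gives identical columns to all indices in a bucket, so its size does not depend on $N$. The weights break the resulting ties.

**Lemma 3.1.** *Let $0<\gamma\le1/2$. There are a random map $b:[N]\to[M]$, with $M\le41(k/\gamma)^3$, and a binary matrix $\mathbf H$ whose $j$th column depends only on $b(j)$, with the following properties. The matrix has $O(k\log(1/\gamma))$ rows and degree $O(\gamma^{-1}\log^4(k/\gamma))$. For each $\mathcal T$ of size $k$, with probability at least $9/10$, the map $b$ is injective on $\mathcal T$ and*
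$$\|\mathbf v_{\mathcal T}\|_1\le\|\mathbf v_{\mathcal T^c}\|_1+\gamma\|\mathbf v\|_1+2\|\mathbf H\mathbf v\|_1\qquad\text{for all }\mathbf v.\tag{5}$$

*Proof.* Put
$$M_0=\lceil40k/\gamma^3\rceil,\qquad M_t=4^tM_0,\qquad k_t=\gamma^32^{-t}k.$$
Let $m$ be the number of integers $t\ge1$ with $k_t\ge1$, and let $M=M_m$. Then $2^m\le k$, which gives the bound on $M$.

Choose the labels $b(j)$ independently and uniformly from $[M_0]\times[4]^m$. A *cell of level $t$* consists of the indices whose labels have given first $t+1$ coordinates. There are $M_t$ such cells.

Let $\mathbf H_0$ apply $\mathbf E(M_0,k,1/2)$ to the vector of sums $\Sigma_{\mathcal Q}(\mathbf v)$ over the cells of level $0$. For $1\le t\le m$, let $\mathbf H_t$ apply $\mathbf E(M_t,\lfloor k_t\rfloor,\gamma_t)$ to the sums over the cells of level $t$, where $\gamma_t=\gamma/(t(t+1))$. Stack these binary matrices to form $\mathbf H$.

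The block $\mathbf H_0$ has $O(k\log(1/\gamma))$ rows and degree $O(\log(1/\gamma))$. For $t\ge1$, the block $\mathbf H_t$ has $O(k\gamma t^42^{-t}(t+\log(1/\gamma)))$ rows and degree $O(\gamma^{-1}t^2(t+\log(1/\gamma)))$. Summing gives the stated sizes.

For $1\le t\le m+1$, let $X_t$ count the elements of $\mathcal T$ that share their cell of level $t-1$ with another element of $\mathcal T$. Since $\mathbb EX_t\le k^2/M_{t-1}$, Markov's inequality gives $\mathbb P(X_t>k_t)\le2^{-t}/10$. With probability at least $9/10$, therefore, $X_t\le k_t$ for all these $t$. Assume this event. As $k_{m+1}<1$, the map $b$ is injective on $\mathcal T$.

For $i\in\mathcal T$, let $t(i)$ be the first level at which $i$ is the only element of $\mathcal T$ in its cell, and call that cell $\mathcal Q_i$. These cells are disjoint. They lie in the union $\mathcal P$ of the cells of level $0$ that meet $\mathcal T$. Hence
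$$\|\mathbf v_{\mathcal T}\|_1\le\sum_{i\in\mathcal T}|\Sigma_{\mathcal Q_i}(\mathbf v)|+\|\mathbf v_{\mathcal P\setminus\mathcal T}\|_1.$$
Applying (1) to all the cells of level $0$ in $\mathcal P$ and rearranging gives
$$\sum_{t(i)=0}|\Sigma_{\mathcal Q_i}(\mathbf v)|\le\|\mathbf v_{\mathcal P^c}\|_1+2\|\mathbf H_0\mathbf v\|_1.$$
For $t\ge1$, at most $k_t$ indices have $t(i)=t$. By (1), they contribute at most $\gamma_t\|\mathbf v\|_1+\|\mathbf H_t\mathbf v\|_1$. Since $\sum_t\gamma_t\le\gamma$, we obtain (5). ∎

The second block handles the missed indices. Using (1) for them would cost $\gamma^{-2}\log N$ rows each. However, interference must be as small as $\gamma$ only between different buckets, and a constant suffices inside a bucket. This saves a factor $1/\gamma$ in the coefficient of $\log N$.

**Lemma 3.2.** *Let $b:[N]\to[M]$ be any map, and let $p\in[N]$ and $0<\gamma\le1$. Put*
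$$J=1+\lceil\log_2p\rceil,\qquad\ell=\lceil1200\log(3N)+400\gamma^{-1}J\log(3M)\rceil.$$
*There is a binary matrix $\mathbf F$ of degree $J\ell$, with $O(pJ\ell/\gamma)$ rows, that has the following property. Let $|\mathcal U|\le p$, let $\mathcal B$ be the set of buckets meeting $\mathcal U$, and let $\mathcal V$ be their union. Then, for all $\mathbf v$,*
$$\|\mathbf v_{\mathcal U}\|_1\le\tfrac13\|\mathbf v_{\mathcal V}\|_1+\gamma\|\mathbf v\|_1+\|\mathbf F\mathbf v\|_1,\tag{6}$$
$$\sum_{\beta\in\mathcal B}|\Sigma_\beta(\mathbf v)|\le\gamma\|\mathbf v\|_1+\|\mathbf F\mathbf v\|_1.\tag{7}$$

*Proof.* For each $s\in\{1,2,4,\dots,2^{J-1}\}$, take two families from Lemma 2.1:
$$g_1,\dots,g_\ell:[N]\to[1200s],\qquad h_1,\dots,h_\ell:[M]\to[Q_s],\qquad Q_s=\Big\lceil\frac{800p}{\gamma s}\Big\rceil.$$
Column $j$ of $\mathbf F_s$ has its ones in the rows $(u,h_u(b(j)),g_u(j))$ for $u\in[\ell]$. Since $s<2p$, this matrix has $O(p\ell/\gamma)$ rows. Stack the $J$ matrices to form $\mathbf F$.

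Let $\mathcal B_s$ consist of the buckets $\beta$ with $s/2<|\mathcal U\cap\beta|\le s$. Let $p_s$ be the number of elements of $\mathcal U$ in these buckets. Then $|\mathcal B_s|\le2p_s/s$ and $\sum_sp_s\le p$.

Fix $s$. For every bucket $\beta$, define $Y_{\beta,u}\in\mathbb R^{1200s}$ by
$$(Y_{\beta,u})_a=\sum_{j\in\beta:\ g_u(j)=a}v_j.$$
For $\beta\in\mathcal B_s$, put $Z_\beta=\ell^{-1}\sum_u\|Y_{\beta,u}\|_1$. The triangle inequality gives $|\Sigma_\beta(\mathbf v)|\le Z_\beta$. Lemma 2.1 for the maps $g_u$, applied to the scalar entries of $\mathbf v_\beta$, gives
$$\|\mathbf v_{\mathcal U\cap\beta}\|_1\le Z_\beta+\tfrac13\|\mathbf v_\beta\|_1.$$
Next apply Lemma 2.1 for the maps $h_u$ to the vectors $Y_{\beta,u}$, with $\mu_\beta=\|\mathbf v_\beta\|_1$. This gives
$$\sum_{\beta\in\mathcal B_s}Z_\beta\le\|\mathbf F_s\mathbf v\|_1+\Big(\frac{\gamma p_s}{2p}+\frac\gamma{2J}\Big)\|\mathbf v\|_1.$$
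Summing over $s$ proves (6) and (7). ∎

*Proof of Theorem 3.1.* Set $\gamma=\theta/50$. Take $b$ and $\mathbf H$ from Lemma 3.1, and assume its conclusion for $\mathcal T$. Form $\mathbf A$ by stacking $\mathbf H$ on one of two blocks, according to which term of the minimum in (2) is smaller. Write $\xi=\gamma\|\mathbf v\|_1+\|\mathbf A\mathbf v\|_1$. In both cases we show that
$$X:=\|\mathbf v_{\mathcal T}\|_1+2\|\mathbf v_{\mathcal R}\|_1\le\|\mathbf v_{\mathcal S^c}\|_1+6\xi.\tag{8}$$

For the first term, use $\mathbf E(N,r,\gamma)$. Then $\|\mathbf v_{\mathcal R}\|_1\le\xi$, and (8) follows from (5).

For the second term, use $\mathbf F$ from Lemma 3.2 with $p=2r$. Let $\mathcal V$ be the union of the buckets meeting $\mathcal R$, and put $\mathcal U=\mathcal S\cap\mathcal V$. Each bucket contains at most one element of $\mathcal T$, so $|\mathcal U|\le2r$. Rearranging (6) gives
$$2\|\mathbf v_{\mathcal U}\|_1\le\|\mathbf v_{\mathcal V\setminus\mathcal S}\|_1+3\xi.$$
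Obtain $\widetilde{\mathbf v}$ from $\mathbf v$ by replacing the entries in each bucket $\beta\subseteq\mathcal V$ with the single entry $\Sigma_\beta(\mathbf v)$, placed anywhere in $\beta$. Then $\mathbf H\widetilde{\mathbf v}=\mathbf H\mathbf v$ and $\|\widetilde{\mathbf v}\|_1\le\|\mathbf v\|_1$. Applying (5) to $\widetilde{\mathbf v}$ and using (7), we get
$$\|\mathbf v_{\mathcal T\setminus\mathcal V}\|_1\le\|\mathbf v_{\mathcal S^c\setminus\mathcal V}\|_1+3\xi.$$
Adding the last two displays proves (8). In both cases, the row count and degree follow from those of the blocks.

Since $\|\mathbf v\|_1\le X+\|\mathbf v_{\mathcal S^c}\|_1$ and $6\gamma=0.12\,\theta$, inequality (8) yields
$$X\le(1+0.28\,\theta)\|\mathbf v_{\mathcal S^c}\|_1+7\|\mathbf A\mathbf v\|_1.\tag{9}$$
Also $\|\mathbf v_{\mathcal S}\|_{\omega,1}\le\max\{w,1/2\}X\le(1-\theta/2)X$. This proves (3).

Finally, let $\mathbf v=\widehat{\mathbf x}-\mathbf x$. Then $\|\mathbf A\mathbf v\|_1\le2\eta$, and optimality gives
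$$\|\mathbf v_{\mathcal S^c}\|_1\le\|\mathbf v_{\mathcal S}\|_{\omega,1}+2\|\mathbf x_{\mathcal S^c}\|_1.$$
By (3), we get $(\theta/5)\|\mathbf v_{\mathcal S^c}\|_1\le2\|\mathbf x_{\mathcal S^c}\|_1+14\eta$. Combining this with $\|\mathbf v_{\mathcal S}\|_1\le X$ and (9) proves (4). ∎

### 3.2 Sample complexity

The lower bound assumes neither sparsity of the matrix nor stability of the recovery.

**Theorem 3.2.** *For every $w\in[0,1]$,*
$$n^*\ge c\big(k+\kappa\log(N/k)\big).\tag{10}$$
*More precisely, let $q=\lfloor N/k\rfloor\ge16$. If $\mathbf A\in\mathbb R^{n\times N}$ is exact for a fraction $f>0$ of the $k$-subsets of $[N]$, then*
$$\log q\le\frac8k\log\frac1f+\frac{120\,n}\kappa.\tag{11}$$

Thus, when $q\ge16$, a matrix with at most $(\kappa\log q)/240$ rows is exact for at most a fraction $q^{-k/16}$ of the estimates.

We need a form of the volume argument in which the norm adapts to the set being covered. The *oscillation* of a function on a finite set is its maximum minus its minimum.

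**Lemma 3.3.** *Let $\delta>0$. Every finite set $\mathcal Z\subset\mathbb R^n$ has a partition into at most $(1+4/\delta)^n$ parts such that the oscillation of every affine function on each part is at most $\delta$ times its oscillation on $\mathcal Z$.*

*Proof.* The set $\mathcal D=\operatorname{conv}(\mathcal Z-\mathcal Z)$ is the unit ball of a norm on its span, and a translate of it contains $\mathcal Z$. By comparison of volumes, $\mathcal D$ is covered by at most $(1+4/\delta)^n$ translates of $(\delta/2)\mathcal D$. Two points in the same translate differ by an element of $\delta\mathcal D$. The maximum of a linear function on $\mathcal D$ equals its oscillation on $\mathcal Z$. ∎

*Proof of Theorem 3.2.* We first prove (11). Let $\mathbf a_j$ denote the columns of $\mathbf A$.

Choose disjoint sets $\mathcal P_1,\dots,\mathcal P_k\subseteq[N]$ of size $q$ uniformly at random. A uniform tuple $\mathbf t\in\prod_j\mathcal P_j$ then gives a uniform $k$-set. We can therefore fix these sets so that the family $\mathcal G$ of tuples for which $\mathbf A$ is exact has at least $fq^k$ members.

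For $\mathcal I\subseteq[k]$ and a nonempty family $\mathcal C$ of tuples, let $\pi_{\mathcal I}\mathcal C$ be its coordinate projection. Define
$$\Lambda(\mathcal I,\mathcal C)=|\mathcal I|\log q-\log|\pi_{\mathcal I}\mathcal C|,\qquad\mathbf m_{\mathcal I}(\mathbf t)=\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\mathbf a_{t_j}.$$
Put $\alpha=\max\{\theta,r/k\}$. Let $L$ be the power of two in $[r/(2\alpha),r/\alpha)$ if $\alpha<1/2$, and the power of two in $(r/2,r]$ otherwise. In both cases,
$$\kappa/4\le r/(4\alpha)\le L\le k.$$

*Step 1: nested families.* Let $k_0$ be the largest power of two not exceeding $k$, and let $\mathcal I_0=[k_0]$. Then $\Lambda(\mathcal I_0,\mathcal G)\le\log(1/f)$. Partition $\mathcal G$ by applying Lemma 3.3 to $\mathbf m_{\mathcal I_0}(\mathcal G)$ with $\delta=\alpha/4$. Let $\mathcal C_0$ be a part with the largest projection on $\mathcal I_0$. Then
$$\Lambda(\mathcal I_0,\mathcal C_0)\le\log(1/f)+n\log(17/\alpha).$$

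Given $(\mathcal I_i,\mathcal C_i)$, split $\mathcal I_i$ into two equal halves. The projection on $\mathcal I_i$ lies in the product of the projections on the halves. Hence one half, which we call $\mathcal I_{i+1}$, satisfies $\Lambda(\mathcal I_{i+1},\mathcal C_i)\le\Lambda(\mathcal I_i,\mathcal C_i)/2$.

Partition $\mathcal C_i$ by applying Lemma 3.3 to $\mathbf m_{\mathcal I_{i+1}}(\mathcal C_i)$ with $\delta=1/4$. Let $\mathcal C_{i+1}$ be a part with the largest projection on $\mathcal I_{i+1}$. Then
$$\Lambda(\mathcal I_{i+1},\mathcal C_{i+1})\le\tfrac12\Lambda(\mathcal I_i,\mathcal C_i)+n\log17.$$
Stop at the step $s\ge0$ for which $|\mathcal I_s|=L$. Since $2^{-s}\le2L/k$,
$$\Lambda(\mathcal I_s,\mathcal C_s)\le\frac{2L}k\Big(\log\frac1f+n\log\frac{17}\alpha\Big)+2n\log17.\tag{12}$$

*Step 2: the last family has small diameter.* Let $\mathbf t,\mathbf t'\in\mathcal C_s$ differ in $D$ coordinates of $\mathcal I_s$. We claim that $D\le L/2$.

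Put $\mathcal T=\{t_1,\dots,t_k\}$. Let $\mathcal R$ consist of $\min\{D,r\}$ of the indices $t'_j\ne t_j$ with $j\in\mathcal I_s$. The sets $\mathcal T$ and $\mathcal R$ are disjoint. Since $\mathbf A$ is exact for $\mathcal T$, the vector $\mathbf 1_{\mathcal T}-\mathbf 1_{\mathcal R}$ solves (WL1) for its own measurements. Linear programming duality gives $\boldsymbol\zeta\in\mathbb R^n$ such that $\langle\boldsymbol\zeta,\mathbf a_j\rangle$ equals $w$ on $\mathcal T$, equals $-1$ on $\mathcal R$, and lies in $[-1,1]$ everywhere.

The numbers $\psi_j=1-\langle\boldsymbol\zeta,\mathbf a_j\rangle$ therefore lie in $[0,2]$. They equal $\theta$ on $\mathcal T$ and $2$ on $\mathcal R$. For a tuple $\mathbf u$, let
$$\Psi_i(\mathbf u)=\frac1{|\mathcal I_i|}\sum_{j\in\mathcal I_i}\psi_{u_j}=1-\langle\boldsymbol\zeta,\mathbf m_{\mathcal I_i}(\mathbf u)\rangle.$$
The tuple $\mathbf t$ belongs to every $\mathcal C_i$, and $\Psi_i(\mathbf t)=\theta\le\alpha$.

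Suppose first that $\alpha\ge1/2$. Then $L\le r$, so $|\mathcal R|=D$ and $\Psi_s(\mathbf t')-\Psi_s(\mathbf t)=(1+w)D/L$. The last partition used $\delta\le1/4$, so $\Psi_s$ oscillates by at most $1/2$ on $\mathcal C_s$. The claim follows.

Now suppose that $\alpha<1/2$. We show by induction that $\Psi_i\le2\alpha$ on $\mathcal C_i$. For $i=0$, this holds because the oscillation is at most $\alpha/2$. If it holds for $i$, then nonnegativity of the $\psi_j$ gives
$$0\le\Psi_{i+1}\le2\Psi_i\le4\alpha\qquad\text{on }\mathcal C_i.$$
Hence $\Psi_{i+1}$ oscillates by at most $\alpha$ on $\mathcal C_{i+1}$. Its value at $\mathbf t$ is at most $\alpha$, which completes the induction.

It follows that $2|\mathcal R|/L\le\Psi_s(\mathbf t')\le2\alpha$, so $|\mathcal R|\le\alpha L<r$. Therefore $D=|\mathcal R|\le L/2$, as claimed.

*Step 3: counting.* By Step 2 and $q\ge16$,
$$|\pi_{\mathcal I_s}\mathcal C_s|\le2^Lq^{L/2}\le q^{3L/4}.$$
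Thus the left side of (12) is at least $(L/4)\log q$. Divide by $L$, and use $\log(17/\alpha)\le3\lambda\le3k/\kappa$ and $L\ge\kappa/4$. We obtain
$$\frac14\log q\le\frac2k\log\frac1f+\frac{(6+8\log17)\,n}\kappa,$$
which implies (11).

Exactness forces the columns indexed by $\mathcal T$ to be independent, so $n^*\ge k$. This proves (10) when $q<16$, since $\kappa\le k$. When $q\ge16$ and $f\ge1/2$, the first term on the right of (11) is at most $6/k\le6n/\kappa$. Hence $n\ge(\kappa\log q)/126$, and (10) follows. ∎

The next construction shows that the second term in the definition of $\kappa$ is also attained. It uses real entries.

**Theorem 3.3.** *There is a random real matrix with*
$$n\le C\Big(k\lambda+\frac k\lambda\log\frac Nk\Big)$$
*rows such that, for each $\mathcal T$ of size $k$, with probability at least $9/10$ it is exact for $\mathcal T$ for all $w\in[0,1]$ simultaneously.*

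*Proof.* Partition $[N]$ uniformly at random into $M=\lceil10k^2/r\rceil$ buckets of sizes as equal as possible. Each bucket has at most $N/k$ elements, and two given indices share a bucket with probability at most $1/M$. Let $\mathcal T_0$ consist of the elements of $\mathcal T$ whose bucket contains no other element of $\mathcal T$. By Markov's inequality, $|\mathcal T\setminus\mathcal T_0|\le r$ with probability at least $9/10$. Assume this event.

Put $D=\lceil8\log(N/k)/\lambda\rceil$, $\delta=e^{-\lambda/8}/2$ and $\varepsilon=\delta^2/2$. The Euclidean ball of radius $1/2$ in $\mathbb R^D$ contains a $\delta$-separated set of at least $(2\delta)^{-D}\ge N/k$ points. Lift these points by $\mathbf p\mapsto(\mathbf p,\sqrt{1-\|\mathbf p\|_2^2})$. In this way we can assign unit vectors $\boldsymbol\phi_j\in\mathbb R^{D+1}$ to the indices so that
$$0\le\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle\le1-\varepsilon$$
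for distinct $i,j$ in the same bucket. For $\mathbf v\in\mathbb R^N$, let $\mathbf z(\mathbf v)$ have the blocks $\mathbf z_\beta=\sum_{j\in\beta}v_j\boldsymbol\phi_j$.

We use the block restricted isometry theorem [6, 8]. It gives a matrix $\mathbf G$ with $O(k(D+\log(eM/k)))$ rows such that
$$\tfrac34\|\mathbf z\|_2^2\le\|\mathbf G\mathbf z\|_2^2\le\tfrac54\|\mathbf z\|_2^2$$
whenever $\mathbf z$ has at most $2k$ nonzero blocks.

If $\mathbf G\mathbf z=0$, sort the blocks by decreasing norm and group them $k$ at a time into $\mathbf z^0,\mathbf z^1,\dots$. Polarization gives
$$\tfrac34\|\mathbf z^0\|_2\le\tfrac14\sum_{i\ge1}\|\mathbf z^i\|_2\le\frac1{4\sqrt k}\sum_\beta\|\mathbf z_\beta\|_2.$$
Consequently, every set $\mathcal B$ of at most $k$ blocks satisfies
$$\sum_{\beta\in\mathcal B}\|\mathbf z_\beta\|_2\le\frac12\sum_{\beta\notin\mathcal B}\|\mathbf z_\beta\|_2.\tag{13}$$

Form $\mathbf A$ by stacking the map $\mathbf v\mapsto\mathbf G\mathbf z(\mathbf v)$ on $\mathbf E(N,2r,\varepsilon/8)$. The first block has $O(k(D+\lambda))$ rows. The second has $O(ke^{-\lambda/2}(\log(N/k)+\lambda))$ rows. Both counts are within the stated bound.

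Let $\mathbf v\ne0$ lie in the kernel of $\mathbf A$. For $i\in\mathcal T_0$ with bucket $\beta$, taking the inner product of $\mathbf z_\beta$ with $\boldsymbol\phi_i$ gives
$$|v_i|\le\|\mathbf z_\beta\|_2+(1-\varepsilon)\|\mathbf v_{\beta\setminus\{i\}}\|_1.$$
Sum over $i$, and use (13) together with $\|\mathbf z_\beta\|_2\le\|\mathbf v_\beta\|_1$. This gives $\|\mathbf v_{\mathcal T_0}\|_1\le(1-\varepsilon)\|\mathbf v_{\mathcal T_0^c}\|_1$, and hence $\|\mathbf v_{\mathcal T_0}\|_1\le(1/2-\varepsilon/4)\|\mathbf v\|_1$.

Let $\mathcal S=\mathcal T\cup\mathcal R$ with $|\mathcal R|\le r$. The set $\mathcal S\setminus\mathcal T_0$ has at most $2r$ elements, so by (1) it carries at most $(\varepsilon/8)\|\mathbf v\|_1$. Therefore
$$\|\mathbf v_{\mathcal S}\|_{\omega,1}\le\|\mathbf v_{\mathcal S}\|_1<\|\mathbf v_{\mathcal S^c}\|_1.$$
It follows that $\|\mathbf x+\mathbf v\|_{\omega,1}>\|\mathbf x\|_{\omega,1}$ for every $\mathbf x$ supported in $\mathcal S$. ∎

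**Corollary 3.4.** *Let $1\le r\le k\le N/2$.*

1. *If $w\le w_0<1$, then $n^*=\Theta(k+r\log(N/k))$, with constants depending only on $w_0$. Binary matrices of degree $O(\log^4N)$ attain this rate.*
2. *If $1-w\le r\lambda/k$ and $\log(N/k)\ge\lambda^2$, then $n^*=\Theta(k\lambda^{-1}\log(N/k))$.*
3. *For every $w\in[0,1]$ and $N\ge e^k$,*
$$c\,\kappa\log N\le n^*\le C\log(2r)\,\kappa\log N.$$

*Proof.* The lower bounds follow from (10). For the third, note that $N\ge e^k$ implies $\log(N/k)\ge\frac12\log N$.

The first upper bound follows from (2), since $r\log(3N/r)=O(k+r\log(N/k))$. The second follows from Theorem 3.3.

For the third, Theorem 3.3 suffices when $\kappa=k/\lambda$, because $\lambda^2=O(k)=O(\log N)$. Otherwise $\kappa=r/\theta$ and $\theta\ge r\lambda/k\ge1/k$. In that case $k\log(2/\theta)\le k/\theta\le\kappa\log N$, and
$$\frac{\log(2r)\log(2k/\theta)}\theta\le\frac{2k\log(2r)\,(\log(2r)+\lambda)}{r\lambda}=O(k)=O(\log N).$$
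The second term of the minimum in (2) now gives the result. ∎

### 3.3 Discussion on the choice of the weight

- **Weights bounded away from one.** Every fixed $w<1$ has the same optimal order of measurements as $w=0$. Gaussian matrices do not share this property.

  To see this, let $\mathbf A$ have standard Gaussian entries and be exact for $\mathcal T$ with probability at least $1/2$. Suppose $N-k\ge Cn$. By Gluskin's theorem [12], with probability at least $9/10$ the symmetric convex hull of the columns outside $\mathcal T$ contains the Euclidean ball of radius $c\sqrt{\log((N-k)/n)}$. The dual vector $\boldsymbol\zeta$ for $\mathbf 1_{\mathcal T}$ then has norm at most the reciprocal of this radius. With probability at least $15/16$, we also have $\|\sum_{i\in\mathcal T}\mathbf a_i\|_2\le4\sqrt{nk}$. Since $wk=\langle\boldsymbol\zeta,\sum_{i\in\mathcal T}\mathbf a_i\rangle$, it follows that
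$$n\ge c\,w^2k\log((N-k)/n).$$
  For fixed $0<w<1$ and $N\to\infty$, our sparse matrices therefore use fewer rows by a factor of order $k/r$.

- **Weights approaching one.** For a single missed index and $N\ge e^k$, the rate is determined for every weight:
$$n^*(N,k,1,w)=\Theta\Big(\min\Big\{\frac1{1-w},\frac k{\log ek}\Big\}\log N\Big).$$
  The first power of $1/(1-w)$ cannot be obtained merely by improving the matrix in (1). If $N^{-1/2}\le\gamma\le1/4$, any matrix whose kernel satisfies $\|\mathbf v\|_\infty\le\gamma\|\mathbf v\|_1$ has $\Omega(\gamma^{-2}\log N/\log(1/\gamma))$ rows [1, 16]. Lemma 3.2 avoids this bound by allowing constant interference inside a bucket.

- **Uniform weights.** For $w=1$, the problem is ordinary $\ell_1$ minimization with $k$ random and $r$ adversarial support indices. Taking $r=k$ gives the classical rate $k\log(N/k)$. A single adversarial index already forces $\Omega(k\log(N/k)/\log(ek))$ rows for every matrix. This is sharp once $\log(N/k)\ge\log^2(ek)$.

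- **Estimate known to the matrix.** If $\mathcal T$ is known in advance, one can measure its coordinates directly and add $\mathbf E(N,r,1/3)$. This uses $O(k+r\log(N/k))$ rows for every $w$. The growth of $\kappa$ with $w$ is thus entirely the cost of choosing the matrix before the estimate.

## 4 Conclusion

In the two-weight model with a matrix that does not know the estimate, the coefficient $w^2k+r$ of $\log N$ in [2, 15] can be lowered to $O(\kappa\log2r)$. No matrix lowers it below order $\kappa$. For each fixed $w<1$, sparse binary matrices are optimal up to a constant for all $N\ge2k$.

Two gaps remain. First, the factor $\log2r$ comes from using a separate block for each dyadic number of missed indices in a bucket, and we do not know whether it is necessary. Second, for weights close to one and smaller $N$, the terms of our upper bounds that do not depend on $N$ can dominate. One of them is quadratic in $1/(1-w)$, and we have no matching lower bound in that range.

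## Appendix

*Proof of Lemma 2.1.* Choose all values $h_u(\beta)$ independently and uniformly. Join the left node $\beta$ to the $\ell$ right nodes $(u,h_u(\beta))$, and let $\Gamma(\mathcal W)$ denote the neighborhood of $\mathcal W\subseteq[M]$. Put
$$\epsilon(p)=\max\{24p/Q,\ \ell^{-1}\log(3M/p)\}.$$
We first show that, with positive probability,
$$\ell|\mathcal W|-|\Gamma(\mathcal W)|\le\epsilon(p)\,\ell|\mathcal W|\qquad\text{for all }p\in[M]\text{ and }|\mathcal W|\le3p.\tag{14}$$

For each size $j\in[M]$, it suffices to treat a value $p\ge j/3$ that minimizes $\epsilon=\epsilon(p)$. Expose the $\ell j$ edges of a fixed $j$-set one at a time. Each repeats an earlier endpoint with conditional probability at most $j/Q$. By the Chernoff bound and $\epsilon\ell\ge1$, the probability of more than $\epsilon\ell j$ repetitions is at most
$$\Big(\frac{ej}{\epsilon Q}\Big)^{\epsilon\ell j}\le\Big(\frac j{3ep}\Big)^{\epsilon\ell j}\le\Big(\frac j{3p}\,e^{-\epsilon\ell}\Big)^j\le\Big(\frac j{9M}\Big)^j.$$
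There are at most $(eM/j)^j$ such sets, and $\sum_{j\ge1}(e/9)^j<1$. Fix maps satisfying (14).

Now let $p$, $\mathcal B$ and the vectors be given, and write $\epsilon=\epsilon(p)$. Order the left nodes by nonincreasing $\mu_\beta$. Let $\mathcal B^+$ be the union of $\mathcal B$ and the first $p$ nodes. At each node of $\Gamma(\mathcal B^+)$, mark the edge from its earliest neighbor in $\mathcal B^+$. Call all other edges into $\Gamma(\mathcal B^+)$ *collisions*. The triangle inequality at each right node gives
$$\sum_{\beta\in\mathcal B^+}\sum_u\|Y_{\beta,u}\|\le\sum_{u,a}\Big\|\sum_{\beta:\,h_u(\beta)=a}Y_{\beta,u}\Big\|+2\sum_{\text{collisions }(\beta,u)}\mu_\beta.\tag{15}$$

Let $\mathcal W$ be an initial segment of the ordering. Every neighbor of $\mathcal W\cap\mathcal B^+$ receives its marked edge from that set. By (14), at most $\epsilon\ell|\mathcal W|$ collisions start in $\mathcal W\cap\mathcal B^+$.

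The set $\mathcal W\setminus\mathcal B^+$ is empty or has at most $|\mathcal W|-p$ elements. It therefore splits into at most $|\mathcal W|/p$ groups of size at most $p$. Applying (14) to the union of one group and $\mathcal B^+$ shows that the group sends at most $3p\epsilon\ell$ edges into $\Gamma(\mathcal B^+)$.

Thus at most $4\epsilon\ell|\mathcal W|$ collisions start in any initial segment $\mathcal W$. By summation by parts, the last sum in (15) is at most $4\epsilon\ell\sum_\beta\mu_\beta$. Dividing (15) by $\ell$ proves the lemma. ∎
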